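# A Short Proof of the Sparse JL Tradeoff for Feature Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan (NeurIPS 2019) determined, up to constant factors, how small the $\ell_\infty$-to-$\ell_2$ ratio of a vector must be for a sparse Johnson–Lindenstrauss (JL) transform to preserve its norm. Her theorem extends that of Freksen, Kamma and Larsen for feature hashing. Both proofs establish matching upper and lower bounds on high moments of the error, using Latała's inequalities in one case and an enumeration of Eulerian multigraphs in the other.

We give a short elementary proof of the whole theorem, in both directions and in all four regimes. One direction sums a truncated exponential series. The other exhibits a single family of bad events and needs no lower bounds on high moments of the error. The proof also shows that the tradeoff is tight for block sparse JL, a case Jagadeesan left open.

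## 1 Introduction

Feature hashing [13] shortens a vector by adding each coordinate, with a random sign, to one of $m$ random buckets. The sparse JL transform of Kane and Nelson [7] adds each coordinate to $s$ different buckets. The running time is proportional to $s$, so one wants to know which vectors can be handled with a given $s$ and $m$.

### Random Projections and Feature Vectors

For an error $\epsilon$ and a failure probability $\delta$, we ask that a random $m\times n$ matrix $A$ satisfy

$$\mathbb P\big[(1-\epsilon)\|x\|_2\le\|Ax\|_2\le(1+\epsilon)\|x\|_2\big]>1-\delta. \tag{1}$$

Sparse JL achieves this for all $x$ with $m=\Theta(\epsilon^{-2}\ln(1/\delta))$ and $s=\Theta(\epsilon^{-1}\ln(1/\delta))$ [7]. Cohen [3] showed that $s$ can be reduced by increasing $m$.

A smaller $s$ also suffices when the mass of $x$ is spread out. Let $S_v=\{x:\|x\|_\infty\le v\|x\|_2\}$. Define $v(m,\epsilon,\delta,s)$ as the supremum of those $v\in[0,1]$ for which sparse JL satisfies (1) for every $n$ and every $x\in S_v$. Freksen, Kamma and Larsen [5] determined this function for $s=1$, and Jagadeesan [6] determined it for general $s$.

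### Earlier Proofs

The proofs in [5] and [6] estimate high moments of $\|Ax\|_2^2-\|x\|_2^2$ from both sides, and then apply the Markov and Paley–Zygmund inequalities. In [5], the estimates come from counting edge-labeled Eulerian multigraphs. In [6], they come from Latała's theorems on independent sums and on quadratic forms [8, 9], with several parameter ranges treated separately, first for one row and then for the sum of the rows.

Skorski, Temperoni and Theobald [12] reworked the moment upper bound using decoupling, Schur-concavity and a sharpened form of [8]. They obtain a bound suited to numerical evaluation and do not treat the converse. Short analyses are known for the full space $S_1$, notably those of Cohen, Jayram and Nelson [4] and of Skorski [11]. These give neither the dependence on $v$ nor the matching converse.

### Main Results

Throughout, we write

$$p=\ln\frac1\delta,\qquad \tau=\frac{p}{\epsilon s},\qquad L=\ln\frac{m\epsilon^2}{p},\qquad K=\ln\frac{m\epsilon}{p},$$

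so that $K>L$. When $L>0$, we also write

$$B_1=\sqrt{\epsilon s}\,\sqrt{\frac Lp}=\sqrt{\frac L\tau},\qquad B_2=\sqrt{\epsilon s}\,\frac Kp .$$

We prove the main theorem of [6].

**Theorem 1.1.** *There are absolute constants $C,c>0$ such that the following holds. Let $0<\epsilon\le1/12$, $0<\delta\le e^{-15}$ and $1\le s\le m$. For the uniform sparse JL distribution,*

$$
v(m,\epsilon,\delta,s)=
\begin{cases}
1 & \text{if } m\ge\min\big(2\epsilon^{-2}e^{p},\ \epsilon^{-2}p\,e^{C\max(1,\tau)}\big),\\[2pt]
\Theta(B_1) & \text{else, if } \max\big(e^{C}\epsilon^{-2}p,\ s\,e^{C\max(1,\tau)}\big)\le m\le\epsilon^{-2}e^{cp},\\[2pt]
\Theta(\min(B_1,B_2)) & \text{else, if } e^{C}\epsilon^{-2}p\le m\le\min\big(\epsilon^{-2}e^{cp},\ s\,e^{c\max(1,\tau)}\big),\\[2pt]
0 & \text{if } m\le c\,\epsilon^{-2}p.
\end{cases}
$$

*The lower bounds on $v(m,\epsilon,\delta,s)$ hold for every sparse JL distribution.*

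As in [6], the constants on the two sides of a boundary between regimes may differ. We do not need the assumption $s\le m/e$ made there.

Our proof of the upper bounds applies to any sparse JL distribution with identically distributed columns. It therefore covers block sparse JL, an extension proposed as future work in [6, §1.1]. Appendix A removes the assumption of identical distribution as well.

### 1.1 Preliminaries

A **sparse JL distribution** has entries $A_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$. The $\sigma_{r,i}$ are independent uniform signs, independent of $\eta$. The $\{0,1\}$-matrix $\eta$ has independent columns, each containing exactly $s$ ones. Its entries have mean $s/m$ and are negatively correlated:

$$\mathbb E\prod_{(r,i)\in T}\eta_{r,i}\le(s/m)^{|T|}\qquad\text{for all } T\subseteq[m]\times[n]. \tag{2}$$

In the **uniform** distribution, the support of each column is a uniformly random $s$-set. In the **block** distribution, the rows are divided into $s$ equal blocks, and each column picks one uniformly random row per block. Both have **i.i.d. columns**, by which we mean that all columns share one law that does not depend on $n$.

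It suffices to consider unit vectors $x$. We may also assume that all $x_i\ge0$, since their signs can be absorbed into $\sigma$. The error is

$$R(x)=\|Ax\|_2^2-1=\sum_{r=1}^m Z_r,\qquad Z_r=\frac1s\sum_{i\ne i'}\eta_{r,i}\eta_{r,i'}\sigma_{r,i}\sigma_{r,i'}x_ix_{i'}.$$

The event in (1) occurs if $|R(x)|\le\epsilon$, and fails if $R(x)\ge3\epsilon$. We write $x^{(N)}$ for the unit vector whose first $N$ coordinates equal $N^{-1/2}$.

We use two textbook results. The first is the multivariate central limit theorem. The second is Bonami's lemma [10, §9.1]: a polynomial $Y$ of degree at most two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$. It enters through the following standard form of the fourth moment method [1, 2].

**Fact 1.2.** *If $\mathbb EY=0$ and $\mathbb EY^4\le81(\mathbb EY^2)^2<\infty$, then $\mathbb P[Y\ge0]\ge1/324>e^{-6}$.*

*Proof.* We may assume $\mathbb EY^2=1$. Hölder's inequality gives $1\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Hence $1/9\le\mathbb E|Y|=2\,\mathbb E[Y\mathbf 1_{Y\ge0}]\le2\sqrt{\mathbb P[Y\ge0]}$. ∎

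### 1.2 Proof Techniques

Both directions are organized by the number $j$ of coordinates that meet in one row. Many rows with $j=2$ account for $B_1$, and a single row with large $j$ accounts for $B_2$.

To bound the failure probability from above, we pass to independent rows, as in [6], and sort the terms of a row moment by $j$. This sorting, with a comparison of multinomial coefficients, was used by Skorski [11] for $v=1$. We add two observations. First, the remaining sum is the probability that $k$ random draws take exactly $j$ values, which makes its dependence on $v$ immediate. Second, the $q$th moment involves the exponential series only up to degree $q$, and for $u\ge0$,

$$\sum_{l=0}^q\frac{u^l}{l!}\le\exp\big(\min(u,\,2\sqrt{qu})\big). \tag{3}$$

Indeed, $l!\le q^l$ for $l\le q$, so the sum is at most $\sum_l\big((qu)^{l/2}/l!\big)^2\le e^{2\sqrt{qu}}$. The square root in (3) produces $B_2$. Bounding a moment by a product of polynomials is in the spirit of [8], but we need no result from that paper.

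To bound the failure probability from below, we use the vectors $x^{(N)}$, as do [5, 6, 7]. Explicit collision events appear in [7, §5] and, for some parameters with $s=1$, in [5]. We use one event for both middle regimes: $\ell$ rows each receive $j$ entries of the same sign. Its probability is needed only up to a constant power, so the Jensen and Cauchy–Schwarz inequalities suffice despite the dependence between rows. Fact 1.2 then handles all other entries at once.

## 2 Bounding the Error $R(x)$

### 2.1 Estimates for the rows

For a given $v$, put $b_j=\min(j,\,j^2v^2)/s$.

**Lemma 2.1.** *For every sparse JL distribution, every unit vector $x\in S_v$ and every integer $k\ge2$,*

$$0\le\mathbb EZ_r^k\le4^k\sum_{j=2}^k\binom kj\Big(\frac jm\Big)^jb_j^{\,k-j}.$$

*Proof.* Every term in the expansion of $(\sum_i\eta_{r,i}\sigma_{r,i}x_i)^{2k}$ has nonnegative expectation. This expectation is zero unless each index $i$ occurs an even number $2d_i$ of times. The expansion of $(sZ_r)^k$ consists of some of these terms, all involving at least two distinct indices.

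Let $D_j$ be the set of $d\in\mathbb Z_{\ge0}^n$ with sum $k$ and exactly $j$ nonzero entries. In multinomial notation,

$$0\le s^k\,\mathbb EZ_r^k\le\sum_{j=2}^k\Big(\frac sm\Big)^j\sum_{d\in D_j}\binom{2k}{2d}\prod_ix_i^{2d_i}.$$

For $d\in D_j$, the inequalities $(2d_i)!\ge(d_i!)^2$ and $\binom kd\le j^k$ give

$$\binom{2k}{2d}\le\binom{2k}{k}\binom kd^2\le(4j)^k\binom kd .$$

Now $\sum_{d\in D_j}\binom kd\prod_ix_i^{2d_i}$ is the probability that $k$ independent draws from the distribution $(x_i^2)_i$ take exactly $j$ values. On this event, $k-j$ of the draws repeat an earlier value. As long as at most $j$ values have appeared, the next draw is a repeat with conditional probability at most $\min(1,jv^2)$. A union bound over the positions of the repeats yields

$$\mathbb EZ_r^k\le\sum_{j=2}^k\Big(\frac{4j}{s}\Big)^k\Big(\frac sm\Big)^j\binom kj\min(1,jv^2)^{k-j},$$

which is the stated bound. ∎

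For the other direction, divide the first $jg$ columns into $j$ groups of size $g$. Call a row **crowded** if it has a nonzero entry in every group.

**Lemma 2.2.** *Consider a sparse JL distribution with i.i.d. columns. Let $j\ge2$ and $g,\ell\ge1$ be integers with $2\ell\le gs\le m$. Put $\alpha=gs/m$ and $\mu=m\alpha^j$. The number $W$ of crowded rows satisfies*

$$\mathbb P[W\ge\ell]\ge e^{-3\mu}(2e)^{-2j\ell}(\mu/\ell)^{2\ell}.$$

*Proof.* Let $U$ be the set of rows in which the first group has a nonzero entry. The groups are i.i.d., so

$$\mathbb E\binom Wk=\sum_{S\subseteq[m],\ |S|=k}\mathbb P[S\subseteq U]^j. \tag{4}$$

By (2) and a union bound over the choice of a column for each row of $S$, we have $\mathbb P[S\subseteq U]\le\alpha^{|S|}$. Hence $\mathbb E\binom Wk\le\mu^k/k!$, and

$$\mathbb E4^W=\sum_{k\ge0}3^k\,\mathbb E\binom Wk\le e^{3\mu}.$$

On the other hand, $\mathbb E|U|=m(1-(1-s/m)^g)\ge m(1-e^{-\alpha})\ge gs/2\ge\ell$. The function $u\mapsto\binom u\ell$, taken to be zero for $u<\ell-1$, is convex and is at least $(u/\ell)^\ell$ for $u\ge\ell$. By Jensen's inequality, the average of $\mathbb P[S\subseteq U]$ over all $\ell$-sets $S$ is

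$$\frac{\mathbb E\binom{|U|}{\ell}}{\binom m\ell}\ge\frac{(gs/(2\ell))^\ell}{(em/\ell)^\ell}=\Big(\frac{\alpha}{2e}\Big)^\ell .$$

Jensen's inequality in (4) now gives

$$\mathbb E\binom W\ell\ge\binom m\ell\Big(\frac\alpha{2e}\Big)^{j\ell}\ge(2e)^{-j\ell}(\mu/\ell)^\ell.$$

Finally, $\binom W\ell\le2^W\mathbf 1_{W\ge\ell}$, so Cauchy–Schwarz gives $\big(\mathbb E\binom W\ell\big)^2\le\mathbb E4^W\cdot\mathbb P[W\ge\ell]$. ∎

### 2.2 From the rows to $R(x)$

**Lemma 2.3.** *For every sparse JL distribution, every unit vector $x\in S_v$, every even $q\ge2$ and every $t>0$,*

$$\mathbb ER(x)^q\le\Big(\frac qt\Big)^q\exp\Big(m\sum_{j=2}^q\Big(\frac{4et}{m}\Big)^je^{\gamma_j}\Big),\qquad\text{where }\ \gamma_j=\min\big(4tb_j,\ 4\sqrt{qtb_j}\big).$$

*Proof.* After averaging over the signs, $R(x)^q$ is a polynomial in the $\eta_{r,i}$ with nonnegative coefficients. By (2), its expectation can only increase when the $\eta_{r,i}$ are made fully independent. This change preserves the law of each $Z_r$ and makes $Z_1,\dots,Z_m$ i.i.d.

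Therefore $t^q\,\mathbb ER(x)^q/q!$ is at most the term of degree $q$ in $\big(\sum_{k=0}^qt^k\,\mathbb EZ_1^k/k!\big)^m$. All terms are nonnegative and $\mathbb EZ_1=0$, so

$$\mathbb ER(x)^q\le\frac{q!}{t^q}\exp\Big(m\sum_{k=2}^q\frac{t^k\,\mathbb EZ_1^k}{k!}\Big).$$

Lemma 2.1, with the substitution $l=k-j$, gives

$$\sum_{k=2}^q\frac{t^k\,\mathbb EZ_1^k}{k!}\le\sum_{j=2}^q\frac{(4tj/m)^j}{j!}\sum_{l=0}^q\frac{(4tb_j)^l}{l!}.$$

It remains to apply (3), $j^j/j!\le e^j$ and $q!\le q^q$. ∎

**Lemma 2.4.** *In the setting of Lemma 2.2,*

$$\mathbb P\Big[R(x^{(jg)})\ge\frac{(j-1)\ell}{gs}\Big]\ge e^{-6-3\mu-5j\ell}(\mu/\ell)^{2\ell}.$$

*Proof.* Fix any $\eta$ with $W\ge\ell$. Choose $\ell$ crowded rows, and in each of them choose one nonzero entry from every group. With probability $2^{-j\ell}$, all the chosen entries have sign $+1$.

Conditioned on this, $R(x^{(jg)})$ is a polynomial of degree at most two in the remaining signs. Only pairs of chosen entries in a common row contribute to its mean, which is

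$$\frac{\ell\,j(j-1)}{s\cdot jg}=\frac{(j-1)\ell}{gs}.$$

By Bonami's lemma and Fact 1.2, the polynomial is at least its mean with probability at least $e^{-6}$. The probability in question is thus at least $e^{-6}2^{-j\ell}\,\mathbb P[W\ge\ell]$. Now apply Lemma 2.2 and $2(2e)^2<e^5$. ∎

## 3 Proof of the Main Result from the Error Bounds

We first evaluate the bounds of Section 2 at the parameters of Theorem 1.1. In this section $\epsilon\le1/12$ and $p\ge15$, and we abbreviate $v^*=v(m,\epsilon,\delta,s)$.

**Lemma 3.1.** *Suppose that $L\ge42$ and $v\le B_1/150$. Suppose also that $v\le B_2/150$ or $K\ge400\tau$. Then every sparse JL distribution satisfies (1) on $S_v$.*

*Proof.* Apply Lemma 2.3 with $t=16p/\epsilon$ and an even $q\in[p,2p]$. We have

$$\gamma_2\le256\,\tau v^2=256\,L\,(v/B_1)^2\le L/2 .$$

The bounds $b_j\le j/s$ and $b_j\le j^2v^2/s$ give, for every $j$,

$$\gamma_j\le j\cdot\min\big(64\,\tau,\ 23\,Kv/B_2\big)\le jK/6 .$$

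Also $4et/m\le e^{6-K}$ and $m=pe^{2K-L}$. Since $j-2\ge j/3$ for $j\ge3$, and $K\ge L\ge42$,

$$m\sum_{j=2}^q\Big(\frac{4et}m\Big)^je^{\gamma_j}\le p\sum_{j=2}^qe^{6j-L-(j-2)K+\gamma_j}\le p\Big(e^{12-L/2}+\sum_{j\ge3}e^{j(6-K/6)}\Big)\le p .$$

Markov's inequality now gives $\mathbb P[|R(x)|>\epsilon]\le(q/(t\epsilon))^qe^p\le8^{-p}e^p<\delta$. ∎

**Lemma 3.2.** *Suppose that the columns are i.i.d. and $L\ge42$.*

*(a) If $L\le\min(p/10,\ \tau/60)$, then $v^*\le8B_1$.*

*(b) If $K\le\min(p/10,\ \tau/60)$, then $v^*\le50B_2$.*

*Proof.* Let $M=L$ in case (a) and $M=K$ in case (b). Set

$$h=\Big\lfloor\frac p{10M}\Big\rfloor,\qquad g=\Big\lfloor\frac h{3\epsilon s}\Big\rfloor,\qquad(j,\ell)=\begin{cases}(2,\ h)&\text{in case (a)},\\(h+1,\ 1)&\text{in case (b)}.\end{cases}$$

The hypothesis on $M$ gives $h\ge1$ and $h\ge p/(20M)\ge3\epsilon s$. Hence $g\ge1$ and

$$\frac h{6\epsilon}\le gs\le\frac h{3\epsilon}.$$

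In both cases $(j-1)\ell=h$ and $j\ell\le2h$. Since $\epsilon\le1/12$ and $h\le p\le\epsilon^2m$, we have $2\ell\le gs\le m$ and $\mu\le(gs)^2/m\le h/9$. We also have the lower bounds

$$\text{(a)}\quad\frac\mu\ell=\frac{(gs)^2}{mh}\ge\frac h{36p}\,e^{-L},\qquad\qquad\text{(b)}\quad\mu=gs\,\alpha^h\ge\Big(\frac h{6p}\,e^{-K}\Big)^h .$$

Because $h/(36p)\ge1/(720M)\ge e^{-M}$, both cases give $(\mu/\ell)^\ell\ge e^{-2Mh}$. Lemma 2.4 then yields

$$\mathbb P\big[R(x^{(jg)})\ge3\epsilon\big]\ge e^{-17h-4Mh}\ge e^{-5Mh}\ge\sqrt\delta . \tag{5}$$

So (1) fails for $x^{(jg)}$, and $(v^*)^2\le1/(jg)\le6\epsilon s/(jh)$. In case (a), this is $3\epsilon s/h\le60B_1^2$. In case (b), it is at most $6\epsilon s/h^2\le2400B_2^2$. ∎

**Lemma 3.3.** *If the columns are i.i.d. and $m\le\epsilon^{-2}p/60$, then $v^*=0$.*

*Proof.* Each column of $A$ has mean zero and covariance $I_m/m$. By the central limit theorem, $\sqrt m\,Ax^{(N)}$ converges in distribution to a standard Gaussian vector $G\in\mathbb R^m$ as $N\to\infty$. Put $a=1+3\epsilon$ and $E=\{y:\|y\|_2^2\ge am\}$. Then $\mathbb P[R(x^{(N)})\ge3\epsilon]\to\mathbb P[G\in E]$.

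We bound this limit by the usual change of measure. The centered variable $\|G\|_2^2-m$ has variance $2m$ and fourth moment $12m(m+4)$, so Fact 1.2 applies to it. Writing $f_a$ for the density of $\sqrt a\,G$, Cauchy–Schwarz gives

$$e^{-12}\le\mathbb P\big[\|G\|_2^2\ge m\big]^2=\Big(\int_Ef_a\Big)^2\le\mathbb P[G\in E]\int\frac{f_a^2}{f_1}.$$

The last integral equals $(a(2-a))^{-m/2}=(1-9\epsilon^2)^{-m/2}\le e^{9\epsilon^2m}$. Hence $\mathbb P[G\in E]\ge e^{-12-0.15p}>\delta$. Thus (1) fails for $x^{(N)}$ for all large $N$, and $v^*=0$. ∎

**Proof of Theorem 1.1.** Take $C=150^2$ and $c=1/60$. The fourth regime is Lemma 3.3.

*The first regime.* We have $\mathbb ER(x)^2=\frac2m\sum_{i\ne i'}x_i^2x_{i'}^2<2/m$, so Chebyshev's inequality covers $m\ge2\epsilon^{-2}e^p$. Otherwise $L\ge C\max(1,\tau)$. Then $B_1\ge150$ and $K\ge400\tau$, so Lemma 3.1 applies with $v=1$.

*Bounds common to the middle regimes.* Here $C\le L<C\max(1,\tau)$, so $\tau>1$ and $B_1<150$. Moreover $L\le p/10$, because $m\le\epsilon^{-2}e^{cp}$. We claim that

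$$\min(B_1,B_2)/150\le v^*\le8B_1. \tag{6}$$

The left inequality is Lemma 3.1. The right one is Lemma 3.2(a) if $L\le\tau/60$, and otherwise it holds because $8B_1>1$. In what follows we use the identity $K=\ln(m/s)-\ln\tau$.

*The second regime.* Here $K\ge C\tau-\ln\tau\ge400\tau$, so Lemma 3.1 gives $v^*\ge B_1/150$. Together with (6), this shows $v^*=\Theta(B_1)$.

*The third regime.* Here $K\le\tau/60$. If $K\le p/10$, then Lemma 3.2(b) gives $v^*\le50B_2$. If $K>p/10$, then (6) gives the same bound, since

$$v^*\le8B_1\le8\sqrt{\epsilon s/10}\le5\sqrt{\epsilon s}\le50B_2 .$$

Together with (6), this shows $v^*=\Theta(\min(B_1,B_2))$. ∎

## Appendix A: Columns with Different Laws

Theorem 1.1 remains true in both directions when an arbitrary sparse JL distribution with parameters $s$ and $m$ is chosen for each $n$. We only need to extend Lemmas 3.2 and 3.3.

In Lemma 3.3, the columns are still independent unit vectors with mean zero and covariance $I_m/m$. Lindeberg's central limit theorem for triangular arrays therefore gives the same Gaussian limit.

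In Lemma 3.2, neither $N=jg$ nor the bound (5) depends on the law of a column. All possible column laws lie in one finite-dimensional simplex. By the pigeonhole principle, for large $n$ there are $N$ columns whose laws are pairwise within total variation distance $\delta/N$. Their joint law is then within $\delta$ of the law of $N$ independent copies of the first of them. By (5), the vector with entries $N^{-1/2}$ on these $N$ coordinates has failure probability at least $\sqrt\delta-\delta>\delta$. This gives the same upper bounds on $v(m,\epsilon,\delta,s)$.
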